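\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\expo}{\mathrm{exp}}
\newcommand{\my}{\mathrm{myopic}}
\newcommand{\so}{\mathrm{soph}}
\newcommand{\uth}{\underline{\theta}}
\numberwithin{equation}{section}

\title{A variational proof of equilibrium existence in periodic portfolio selection with quasi-hyperbolic discounting}
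\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamaguchi and Tse proved that a sophisticated, present-biased agent has a periodic equilibrium strategy when performance in a Black--Scholes market is evaluated periodically through a piecewise power S-shaped utility. We give a short, self-contained proof under their assumptions, namely a non-zero Sharpe ratio and a positive discount rate above the Merton growth rate. An equilibrium is obtained by maximizing one explicit function over a compact convex subset of the plane, so no fixed point theorem is needed. The same function shows that the periodic equilibrium need not be unique when the one-period problem has positive value, which disproves a conjecture of theirs. The examples have strong present bias and a discount rate close to the Merton growth rate.
\end{abstract}

\noindent\textbf{Keywords:} periodic evaluation, present bias, S-shaped utility, subgame perfect equilibrium, potential function, multiple equilibria.

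\section{Introduction}

An agent with present bias gives the next reward a weight that later rewards do not receive. A plan which looks best today may therefore be abandoned tomorrow. Since Strotz \cite{strotz}, an agent who foresees this has been modeled as a sequence of selves playing a game. The quasi-hyperbolic discount function of \cite{phelps-pollak} and \cite{laibson} is the standard setting for that game. On an infinite horizon there is no last self from whom to start a backward induction, and equilibria are commonly constructed as fixed points. For existence results in various time-inconsistent models, see \cite{jaskiewicz-nowak}, \cite{huang-zhou} and, more recently, \cite{cao-wang}.

Hamaguchi and Tse \cite{HT} brought present bias into the periodic portfolio selection model of Tse and Zheng \cite{TZ}. Their central result \cite[Theorem 5.3]{HT} states that the sophisticated agent has a periodic subgame perfect equilibrium, and describes its value and its returns. Their proof starts from the solution in \cite{TZ} of a family of one-period problems. It then nests one fixed point problem inside another. The inner one is solved by contraction and the outer one by Kakutani's theorem. Most of the work goes into the hypotheses of the latter. Tangency points, inverse marginal utilities and a Lagrange multiplier are shown to vary continuously with a parameter, and a one-sided limit is computed at the threshold where the optimizer ceases to be unique. We know of no other proof.

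Our main contribution is a proof which needs none of this. Let $Y$ be the gross return over one period, $U$ the utility function, $\alpha$ its exponent, $\gamma$ the benchmark, $\rho$ the one-period discount factor and $\beta\in[0,1]$ the present bias parameter. Under the standing assumptions of \cite{HT}, we show that
\begin{equation}
\Psi(Y):=\frac{\bE[U(Y-\gamma)]}{\big(1-\rho\,\bE[Y^\alpha]\big)^{\beta}}
\label{eq:Psi}
\end{equation}
has a maximizer among the affordable returns, and that every maximizer is an equilibrium return (Theorem \ref{thm:soph}). The reason is that the two expectations in \eqref{eq:Psi} range over a compact convex subset of $\bR^2$, and the first-order condition on that set is exactly the equilibrium condition. Existence uses nothing about the shape of $U$ beyond its homogeneity. The shape enters only when the return is written in closed form, and this is done at a single parameter value. No result of \cite{HT} or \cite{TZ} is used.

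The remaining existence and uniqueness results of \cite{HT} follow in a few lines each. These concern the pre-committing and naive agents, the fixed point problem itself, and uniqueness when the one-period value is non-positive. The uniqueness statements need a qualification at the threshold mentioned above, as Remark \ref{rem:threshold} shows. When the one-period value is positive, uniqueness is conjectured in \cite{HT} on numerical grounds. Proposition \ref{prop:multi} disproves this. If the Merton growth rate is non-negative and the Merton return has positive expected utility, there are at least two periodic equilibria for small $\beta>0$ and discount rates close enough to that growth rate.

Several of our ingredients are borrowed. Finding equilibria by maximizing one function is the idea of potential games \cite{monderer-shapley} and of variational mean field games \cite{lasry-lions}. The analogy between this problem and a mean field game is drawn in \cite{HT}. Harris and Laibson \cite{harris-laibson} reduce a different model of present bias to an optimization problem by altering the utility function. For $\beta=1$, the link between the ratio \eqref{eq:Psi} and a family of linear objectives is that of fractional programming \cite{dinkelbach}. Weak compactness of laws, combined with a uniform variable independent of the pricing kernel, was used for non-concave portfolio problems by R\'asonyi and Rodrigues \cite{rasonyi-rodrigues}; see also \cite{carassus-rasonyi}. The one-period solution which we reprove in Lemma \ref{lem:shape} is due to \cite{TZ}, with uniqueness and the threshold case due to \cite{HT}. The pointwise Lagrangian method behind it is classical (see \cite{berkelaar}, \cite{reichlin}). To our knowledge, the potential \eqref{eq:Psi} and its consequences are new.

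Section \ref{sect:model} recalls the model, and Section \ref{sect:dpe} reduces the game to a condition on one return. Section \ref{sect:aux} treats the one-period problems. The main theorem is proved in Section \ref{sect:main}, multiplicity is discussed in Section \ref{sect:discuss}, and Section \ref{sect:conclude} contains closing comments. A standard replication argument is given in the appendix.

\section{The model}
\label{sect:model}

The setting is that of \cite[Section 2]{HT}.

\subsection{The economy and admissible strategies}

Let $B$ be a one-dimensional Brownian motion with augmented filtration $(\cF_t)_{t\ge0}$. The market has interest rate $r\in\bR$ and one stock with volatility $\sigma>0$ and Sharpe ratio $\phi\neq0$. Its pricing kernel is
\[
Z_t=\exp\big(-\phi B_t-(r+\phi^2/2)t\big).
\]
Evaluations take place at the dates $T_i=i\tau$, where $\tau>0$. We write $Z:=Z_\tau$.

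A strategy for the period $[T_i,T_{i+1})$ is a process $\pi$ which is progressively measurable for the augmented filtration of $(B_t-B_{T_i})_{t\ge T_i}$, is a.s.\ square integrable in time, and keeps the solution of
\[
\rd Y^\pi_t=(rY^\pi_t+\sigma\phi\pi_t)\rd t+\sigma\pi_t\rd B_t,\qquad Y^\pi_{T_i}=1,
\]
non-negative. The set of these strategies is $\Pi^i$. We call $Y^\pi_{T_{i+1}}$ the \emph{return} of the period, and wealth evolves by $X_{T_{i+1}}=X_{T_i}Y^\pi_{T_{i+1}}$. An element of $\Pi^{(n)}$ consists of one element of $\Pi^i$ for each $i\ge n$, so its returns are independent. An element of $\Pi:=\Pi^{(0)}$ is \emph{periodic} if it applies the same rule to the Brownian increments of every period. Its segments are then identically distributed, and so are its returns.

The market is complete, and the returns available in the first period are exactly the elements of
\[
\cY:=\{Y\ge0 \mid Y \text{ is $\cF_\tau$-measurable},\ \bE[ZY]\le1\}
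\]
(see Appendix \ref{app:rep}). The same holds in every period after a shift of time, which turns $Z$ into $Z_{T_{i+1}}/Z_{T_i}$. In particular, every $Y\in\cY$ is the first return of a periodic strategy.

\subsection{Performance functional}

Fix $\alpha\in(0,1)$, $k\ge0$, $\gamma>0$, $\beta\in[0,1]$ and $\delta>0$, and put $\rho:=e^{-\delta\tau}$. Let $U(x):=x^\alpha$ for $x\ge0$ and $U(x):=-k|x|^\alpha$ for $x<0$. Starting from $X_{T_n}=x\ge0$, a strategy $\pi\in\Pi^{(n)}$ earns
\[
J_n(\pi;x):=\bE\Big[\rho\,U(X_{T_{n+1}}-\gamma x)+\beta\sum_{i\ge2}\rho^i\,U(X_{T_{n+i}}-\gamma X_{T_{n+i-1}})\Big].
\]
The standing assumption of \cite{HT} is in force throughout.

\begin{assum}
The discount rate exceeds the Merton growth rate: $\delta>h:=r\alpha+\frac{\alpha\phi^2}{2(1-\alpha)}$.
\label{ass}
\end{assum}

H\"older's inequality, applied to $Y^p=(ZY)^pZ^{-p}$, gives
\begin{equation}
\bE[Y^p]\le\big(\bE[Z^{-p/(1-p)}]\big)^{1-p}<\infty,\qquad Y\in\cY,\ p\in(0,1).
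\label{eq:holder}
\end{equation}
For $p=\alpha$ the bound equals $e^{h\tau}$. Hence $\rho\,\bE[Y^\alpha]\le\rho e^{h\tau}<1$ on $\cY$.

\subsection{Optimality criteria}

\begin{defi}
An \emph{optimal pre-committing strategy} at $T_n$ maximizes $J_n(\cdot\,;x)$ over $\Pi^{(n)}$ for all $x>0$. An \emph{optimal naive strategy} follows, in each period, the first segment of an optimal pre-committing strategy chosen at the start of that period.
\end{defi}

\begin{defi}
A strategy $\hat\pi\in\Pi$ is a \emph{subgame perfect equilibrium} if, for all $n\ge0$ and $x\ge0$,
\[
J_n(\hat\pi^{(n)};x)=\sup_{\pi^n\in\Pi^n}J_n(\pi^n\oplus\hat\pi^{(n+1)};x).
\]
Here $\hat\pi^{(n)}$ is the restriction of $\hat\pi$ to $[T_n,\infty)$ and $\oplus$ denotes concatenation.
\end{defi}

\section{Dynamic programming equation for the sophisticated agent}
\label{sect:dpe}

For $Y\in\cY$, define
\[
u(Y):=\bE[U(Y-\gamma)],\qquad m(Y):=\bE[Y^\alpha],\qquad w(Y):=\frac{\rho\,u(Y)}{1-\rho\,m(Y)}.
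\]
For $\theta\in\bR$, let $F(y;\theta):=U(y-\gamma)+\theta y^\alpha$ and
\begin{equation}
\Phi(\theta):=\sup_{Y\in\cY}\bE[F(Y;\theta)]=\sup_{Y\in\cY}\{u(Y)+\theta m(Y)\}.
\label{eq:aux}
\end{equation}
A return attaining this supremum is called \emph{$\theta$-optimal}.

Let $\pi\in\Pi^{(n)}$, and let $u_i,m_i$ be the values of $u,m$ at its $i$-th return. Since $U$ is positively homogeneous of degree $\alpha$ and the returns are independent,
\begin{equation}
J_n(\pi;x)=\rho x^\alpha(u_1+\beta Wm_1),\qquad W:=\sum_{i\ge2}\rho^{i-1}m_2\cdots m_{i-1}u_i.
\label{eq:J}
\end{equation}
Sum and expectation may be exchanged because $\bE|U(Y-\gamma)|$ is bounded on $\cY$ and $\rho m_i\le\rho e^{h\tau}<1$. If all returns after the first have the law of $Y$, the series is geometric and $W=w(Y)$.

The extended Bellman system \cite[(3.6)]{HT} for a pair $(\hat A,\hat Y)\in\bR\times\cY$ reads
\begin{equation}
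\hat A=\rho\,\bE[F(\hat Y;A_\so)]=\rho\,\Phi(A_\so),\qquad\text{where } A_\so:=\frac{\beta\hat A}{1-(1-\beta)\rho\,m(\hat Y)}.
\label{eq:system}
\end{equation}

\begin{prop}
Suppose that every return of $\hat\pi\in\Pi$ has the law of $\hat Y\in\cY$. The following are equivalent:
\begin{enumerate}
\item $\hat\pi$ is a subgame perfect equilibrium;
\item $\hat Y$ is $\beta w(\hat Y)$-optimal;
\item $(\hat A,\hat Y)$ solves \eqref{eq:system} for some $\hat A\in\bR$.
\end{enumerate}
In this case we call $\hat Y$ an \emph{equilibrium return}, and we have $A_\so=\beta w(\hat Y)$ and $J_n(\hat\pi^{(n)};x)=\hat Ax^\alpha$.
\label{prop:equiv}
\end{prop}

\begin{proof}
By \eqref{eq:J}, a self who chooses the return $Y$ and is followed by $\hat\pi$ earns $\rho x^\alpha\{u(Y)+\beta w(\hat Y)m(Y)\}$. So 1 and 2 are equivalent. The first equality in \eqref{eq:system} is a linear equation for $\hat A$. Its only solution is $\hat A=(1-(1-\beta)\rho\,m(\hat Y))\,w(\hat Y)$, which gives $A_\so=\beta w(\hat Y)$. The second equality is then statement 2, and the first identifies the value.
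\end{proof}

\section{The one-period optimization problems}
\label{sect:aux}

The existence proof needs only the following lemma.

\begin{lemm}
\leavevmode
\begin{enumerate}
\item Every probability measure on $(0,\infty)\times[0,\infty)$ whose first marginal is the law of $Z$ is the law of $(Z,Y)$ for some $\cF_\tau$-measurable $Y$.
\item The set $K:=\{(u(Y),m(Y))\mid Y\in\cY\}\subset\bR^2$ is compact and convex.
\end{enumerate}
\label{lem:K}
\end{lemm}

\begin{proof}
The non-degenerate Gaussian variable $B_{\tau/2}-B_\tau/2$ is independent of $B_\tau$. Applying its distribution function to it gives an $\cF_\tau$-measurable uniform variable $V$ independent of $Z$. For part 1, take $Y=Q(Z,V)$, where $Q(z,\cdot)$ is the conditional quantile function of the second coordinate given that the first equals $z$.

By part 1, the laws of $(Z,Y)$ with $Y\in\cY$ form the set $\cM$ of all probability measures $\nu$ with the prescribed first marginal and $\int zy\rd\nu\le1$. This set is convex. It is weakly closed because $zy$ is continuous and non-negative, and it is tight by \eqref{eq:holder}. By Prokhorov's theorem it is weakly compact. The functions $U(y-\gamma)$ and $y^\alpha$ are continuous and bounded in modulus by a multiple of $1+y^\alpha$. By \eqref{eq:holder} with $p\in(\alpha,1)$, they are uniformly integrable over $\cM$. Their integrals therefore define a continuous affine map on $\cM$, whose image is $K$.
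\end{proof}

In particular, a $\theta$-optimal return exists for every $\theta$. To write it in closed form, fix $\theta$ and abbreviate $F=F(\cdot\,;\theta)$. Let $I_2(q)$ be the root of $F'=q$ in $(\gamma,\infty)$. Let $I_1(q)$ be the smallest root of $F'=q$ in $(0,\gamma)$ if $\theta>0$, and let $I_1(q):=0$ if $\theta\le0$. The proof below shows that these roots are well defined wherever they are used. Finally, put
\[
\uth:=-\big(1+k^{\frac1{1-\alpha}}\big)^{1-\alpha}\le-1,\qquad c(\theta):=\frac{\gamma}{1-|\theta|^{-1/(1-\alpha)}}\quad\text{for }\theta<-1.
\]

\begin{lemm}
If $\theta=\uth$ and $k>0$, the $\theta$-optimal returns are the elements of $\cY$ with values in $\{0,c(\uth)\}$. Each has the same law as a $\theta$-optimal return of the form
\begin{equation}
y(Z;\uth):=c(\uth)\I_{\{Z\le\eta\}},\qquad\eta\in[0,\infty].
\label{eq:digital}
\end{equation}
In all other cases the $\theta$-optimal return is a.s.\ unique and equals $y(Z;\theta)$, where:
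\begin{enumerate}
\item $y(z;\theta)=0$ if $\theta\le\uth$;
\item $y(z;\theta)=c(\theta)$ if $\uth<\theta<-1$ and $c(\theta)\le e^{r\tau}$;
\item otherwise, $y(z;\theta)=I_2(\lambda z)\I_{\{\lambda z\le q^*\}}+I_1(\lambda z)\I_{\{\lambda z>q^*\}}$. Here $q^*>0$ is the slope of the line which lies above $F$ and touches it on both sides of $\gamma$, and $\lambda>0$ is determined by $\bE[Zy(Z;\theta)]=1$.
\end{enumerate}
\label{lem:shape}
\end{lemm}

For $\theta\ne\uth$, this is the function $y$ of \cite[Lemma 4.4]{HT}. That lemma does not define $y$ at $\uth$.

\begin{proof}
For $q\ge0$, let $S(q)$ be the set of maximizers of $F(y)-qy$ over $y\ge0$.

\emph{Step 1: the only possible elements of $S(q)$ are $I_1(q)$ and $I_2(q)$.} We have $\gamma\notin S(q)$ because $F'(\gamma+)=\infty$. On $(\gamma,\infty)$, the derivative
\[
F'(y)=\alpha y^{\alpha-1}\big[(1-\gamma/y)^{\alpha-1}+\theta\big]
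\]
is strictly decreasing on the interval where it is non-negative, so $F'=q$ has at most one root there. If $\theta\le0$, then $F$ is convex on $[0,\gamma]$, and a maximizer in $(0,\gamma)$ would make $\gamma$ a maximizer. If $\theta>0$, then $F'(0+)=\infty$ excludes $0$, and $F'$ is strictly convex on $(0,\gamma)$. Thus $F'=q$ has at most two roots there. If it has two, the larger is not a maximizer, since $F'>q$ just to its right.

\emph{Step 2: global maxima of $F$.} If $\theta>-1$, then $F$ is unbounded above. If $\theta\le-1$, the formula for $F'$ gives
\[
\sup_{y>\gamma}F(y)=-\gamma^\alpha\big(|\theta|^{\frac1{1-\alpha}}-1\big)^{1-\alpha},
\]
attained at $c(\theta)$ if $\theta<-1$ and not attained if $\theta=-1$. This number minus $F(0)=-k\gamma^\alpha$ has the sign of $\theta-\uth$. Hence $S(0)$ is $\{0,c(\uth)\}$ if $\theta=\uth$ and $k>0$, is $\{0\}$ in case 1, is $\{c(\theta)\}$ if $\uth<\theta<-1$, and is empty otherwise.

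If some element of $\cY$ takes its values in $S(0)$, such elements are exactly the $\theta$-optimal returns. As $\bE[Z]=e^{-r\tau}$, this happens in every case but case 3. To obtain \eqref{eq:digital} from $c(\uth)\I_E$, choose $\eta$ with $\bP(Z\le\eta)=\bP(E)$. The cost does not increase, since $(Z-\eta)(\I_E-\I_{\{Z\le\eta\}})\ge0$ when $\eta<\infty$, and nothing changes when $\eta=\infty$.

\emph{Step 3: the switching point in case 3.} For $q>0$ the set $S(q)$ is non-empty, because $F$ is continuous and grows sublinearly. If $q<q'$, $y\in S(q)$ and $y'\in S(q')$, adding the two optimality inequalities gives $y\ge y'$. For large $q$ we have $S(q)\subset[0,\gamma)$. For small $q$ we have $S(q)\subset(\gamma,\infty)$, because $\sup_{y>\gamma}F>\max_{[0,\gamma]}F$ by Steps 1 and 2. So there is $q^*\in(0,\infty)$ with $S(q)=\{I_2(q)\}$ for $0<q<q^*$ and $S(q)=\{I_1(q)\}$ for $q>q^*$. Taking limits from both sides gives $S(q^*)=\{I_1(q^*),I_2(q^*)\}$, which is the stated property of $q^*$.

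\emph{Step 4: the multiplier in case 3.} For $b\ge0$, let $v(b)$ be the supremum of $\bE[F(Y')]$ over $\cF_\tau$-measurable $Y'\ge0$ with $\bE[ZY']\le b$. The function $v$ is non-decreasing, and it is finite by \eqref{eq:holder}. It is concave, because Lemma \ref{lem:K} lets us mix the laws of $(Z,Y')$. Let $\lambda\ge0$ be a supergradient of $v$ at $1$. For any $\theta$-optimal $Y$ and any $Y'\ge0$ of finite cost,
\[
\bE[F(Y')-\lambda ZY']\le v(1)-\lambda\le\bE[F(Y)-\lambda ZY].
\]
Taking $Y'=Y$ gives $\lambda(1-\bE[ZY])=0$. Next, for a rational $a\ge0$, take $Y'=a$ on the event $\{F(a)-\lambda Za>F(Y)-\lambda ZY\}$ and $Y'=Y$ elsewhere. The event must be null, so $Y\in S(\lambda Z)$ a.s. Step 2 excludes $\lambda=0$, whence $\bE[ZY]=1$. Since $Z$ has no atoms, Step 3 gives $Y=y(Z;\theta)$ a.s. Changing $\lambda$ moves $y(Z;\theta)$ monotonically, and strictly when $Z$ is small, so no other multiplier satisfies the budget equation.
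\end{proof}

\section{Solutions to the main problems}
\label{sect:main}

We begin with the two simpler agents, recovering \cite[Theorem 5.1 and Corollary 5.2]{HT}. The main theorem does not depend on this result.

\begin{theo}[Pre-committing and naive agents]
The number $A_\expo:=\max_\cY w$ is the unique solution of $A=\rho\Phi(A)$, and
\[
\sup_{\pi\in\Pi^{(n)}}J_n(\pi;x)=A_\pre x^\alpha,\qquad A_\pre:=\rho\,\Phi(\beta A_\expo).
\]
The supremum is attained by the returns $y(Z_{T_{i+1}}/Z_{T_i};\theta)$, with $\theta=\beta A_\expo$ for $i=n$ and $\theta=A_\expo$ for $i>n$ (one may take $\eta=0$ in \eqref{eq:digital}). Using $\theta=\beta A_\expo$ in every period gives an optimal naive strategy.
\label{thm:pre}
\end{theo}

\begin{proof}
The maximum exists because $K$ is compact. For any $A$, the number $\rho(u(Y)+Am(Y))-A$ has the sign of $w(Y)-A$. Hence $A=\rho\Phi(A)$ if and only if $A=A_\expo$, and the $A_\expo$-optimal returns are the maximizers of $w$. Inserting $\rho u_i\le A_\expo(1-\rho m_i)$ into \eqref{eq:J} gives a telescoping series, so $W\le A_\expo$. Thus $J_n(\pi;x)\le\rho x^\alpha(u_1+\beta A_\expo m_1)\le A_\pre x^\alpha$, with equality for the stated returns. The last claim follows from the definition.
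\end{proof}

We now come to the main theorem, which contains \cite[Theorem 5.3]{HT}.

\begin{theo}[Sophisticated agent]
Let Assumption \ref{ass} hold and let $\beta\in[0,1]$. The function $\Psi$ in \eqref{eq:Psi} attains its maximum on $\cY$, and every maximizer is an equilibrium return. Consequently, \eqref{eq:system} has a solution $(\hat A,\hat Y)$, and there is a periodic subgame perfect equilibrium $\hat\pi$ with
\[
J_n(\hat\pi^{(n)};x)=\sup_{\pi^n\in\Pi^n}J_n(\pi^n\oplus\hat\pi^{(n+1)};x)=\hat Ax^\alpha,\qquad n\ge0,\ x\ge0,
\]
whose wealth process satisfies
\begin{equation}
\hat X_{T_{i+1}}=y\Big(\frac{Z_{T_{i+1}}}{Z_{T_i}};A_\so\Big)\hat X_{T_i},\qquad i\ge0.
\label{eq:wealth}
\end{equation}
Here $A_\so$ is given by \eqref{eq:system} and $y$ by Lemma \ref{lem:shape}, with a suitable $\eta$ in the case \eqref{eq:digital}.
\label{thm:soph}
\end{theo}

\begin{proof}
The function $\psi(u,m):=u(1-\rho m)^{-\beta}$ is smooth on the half-plane $\{\rho m<1\}$, which contains the compact set $K$. So $\Psi(Y)=\psi(u(Y),m(Y))$ has a maximizer. Let $\hat Y$ be any maximizer, put $(\hat u,\hat m):=(u(\hat Y),m(\hat Y))$, and let $Y\in\cY$. The segment from $(\hat u,\hat m)$ to $(u(Y),m(Y))$ lies in $K$, so the derivative of $\psi$ along it at $(\hat u,\hat m)$ is non-positive:
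\begin{equation}
(1-\rho\hat m)^{-\beta}\Big[u(Y)-\hat u+\frac{\beta\rho\hat u}{1-\rho\hat m}\big(m(Y)-\hat m\big)\Big]\le0.
\label{eq:foc}
\end{equation}
This says that $\hat Y$ is $\beta w(\hat Y)$-optimal, so $\hat Y$ is an equilibrium return.

By Lemma \ref{lem:shape}, $\hat Y$ has the law of $y(Z;\beta w(\hat Y))\in\cY$. Since $u$, $m$ and $w$ depend only on the law, we may take $\hat Y$ to be this return. Let $\hat\pi$ replicate it in every period. Proposition \ref{prop:equiv} gives the remaining claims, including \eqref{eq:wealth}, because $A_\so=\beta w(\hat Y)$.
\end{proof}

Uniqueness depends on the sign of the one-period value $A_\my:=\rho\Phi(0)$.

\begin{prop}
Suppose that $A_\my\le0$. Then all equilibrium returns have the same $A_\so$, which is $0$ if $A_\my=0$. If $A_\so\ne\uth$, they are a.s.\ equal. If $A_\so=\uth$ and $\beta<1$, they have the same law.
\label{prop:unique}
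\end{prop}

\begin{proof}
Write $d(Y):=1-\rho m(Y)>0$. The equilibrium condition \eqref{eq:foc} can be rearranged as
\begin{equation}
u(Y)\le u(\hat Y)\Big(1-\beta+\beta\frac{d(Y)}{d(\hat Y)}\Big),\qquad Y\in\cY.
\label{eq:mult}
\end{equation}
The last factor is positive, so $u(\hat Y)$ has the sign of $\max_\cY u$, which is the sign of $A_\my$. If $A_\my=0$ or $\beta=0$, then $A_\so=0$ and Lemma \ref{lem:shape} applies.

Otherwise, let $Y_1,Y_2$ be equilibrium returns, and put $u_j:=u(Y_j)<0$ and $t:=d(Y_2)/d(Y_1)$. Using \eqref{eq:mult} twice,
\[
u_1\le u_2\Big(1-\beta+\frac\beta t\Big)\le u_1(1-\beta+\beta t)\Big(1-\beta+\frac\beta t\Big)=u_1\Big(1+\beta(1-\beta)\frac{(t-1)^2}{t}\Big)\le u_1.
\]
So equality holds throughout. If $\beta<1$, then $t=1$ and $u_1=u_2$. If $\beta=1$, then $u_1=u_2/t$. In both cases $w(Y_1)=w(Y_2)$, so $A_\so$ is the same. Lemma \ref{lem:shape} now gives the claims, since the law of a return with values in $\{0,c(\uth)\}$ is determined by $m$.
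\end{proof}

The fixed point result on which the original proof rests, \cite[Theorem 4.9]{HT}, is now a consequence. To state it, note that $\Phi$ is $e^{h\tau}$-Lipschitz. Hence for $\kappa\in[0,1]$ the equation $A=\rho\Phi(\kappa A)$ has a unique solution $\theta^*(\kappa)$, and $\theta^*(0)=A_\my$. For $\xi\in[0,e^{h\tau}]$, let
\[
\kappa_\xi:=\frac{\beta}{1-(1-\beta)\rho\xi}\in[0,1],\qquad G(\xi):=\{m(Y)\mid Y\text{ is $\kappa_\xi\theta^*(\kappa_\xi)$-optimal}\}.
\]

\begin{cor}
The fixed points of $G$ are the values of $m$ at the equilibrium returns, so $G$ has a fixed point. If $A_\my=0$, the only one is $m(y(Z;0))$. If $A_\my<0$, it is unique unless $\beta=1$ and $A_\expo=\uth$.
\label{cor:G}
\end{cor}

\begin{proof}
The relation $\xi\in G(\xi)$ says that $(\theta^*(\kappa_\xi),Y)$ solves \eqref{eq:system} for some $Y$ with $m(Y)=\xi$. Every solution of \eqref{eq:system} has this form. Now apply Theorem \ref{thm:soph} and Proposition \ref{prop:unique}, noting that $A_\so=A_\expo$ when $\beta=1$.
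\end{proof}

\begin{rem}
The qualifications at $\uth$ do not appear in \cite[Theorem 4.9(3) and Proposition 5.4]{HT}, but they cannot be dropped. Let $k>0$ and $c:=c(\uth)$. Any $Y=c\I_E\in\cY$ is $\uth$-optimal and satisfies $u(Y)+\uth m(Y)=-k\gamma^\alpha$. It is therefore an equilibrium return with $A_\so=\uth$ exactly when
\[
\beta\rho k\gamma^\alpha=|\uth|\big(1-(1-\beta)\rho c^\alpha\bP(E)\big),
\]
and then $A_\my<0$ by \eqref{eq:mult}. If $\rho k\gamma^\alpha=|\uth|$ and $\beta=1$, every affordable $E$ qualifies, so $G$ has an interval of fixed points. If $\rho k\gamma^\alpha>|\uth|$, take $p>0$ so small that every event of probability $p$ is affordable. The equation with $\bP(E)=p$ holds for some $\beta\in(0,1)$, by the intermediate value theorem. For that $\beta$, all these events give equilibria, so uniqueness holds in law but not almost surely.
\label{rem:threshold}
\end{rem}

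\section{Discussion of the main results}
\label{sect:discuss}

The potential interpolates between two familiar objectives. At $\beta=0$ it is the one-period utility $u$, and at $\beta=1$ it is proportional to the exponential discounter's value $w$. The weak form of the comparison between sophisticated and naive agents in \cite[Proposition 6.1]{HT} is immediate, since $A_\so=\beta w(\hat Y)\le\beta\max_\cY w=\beta A_\expo$.

Inequality \eqref{eq:foc} holds at every \emph{local} maximum of $\psi$ on $K$. This lets us answer the conjecture, stated after \cite[Proposition 5.4]{HT}, that the periodic equilibrium is also unique when $A_\my>0$. Let
\[
Y_M:=Z^{-1/(1-\alpha)}\big/\bE[Z^{-\alpha/(1-\alpha)}]
\]
be the Merton return. By the equality case of H\"older's inequality, it is the only element of $\cY$ with $m=e^{h\tau}$.

\begin{prop}[Multiple periodic equilibria]
Fix all parameters other than $\beta$ and $\delta$. Suppose that $h\ge0$ and $u(Y_M)>0$, as is the case when $r\ge0$ and $k$ is small enough. Then $A_\my>0$, and there is $\beta_0\in(0,1)$ with the following property. For each $\beta\in(0,\beta_0)$ and all $\delta>h$ close enough to $h$ (depending on $\beta$), there are two equilibrium returns with different values of $m$, and hence with different laws.
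\label{prop:multi}
\end{prop}

\begin{proof}
The set $K$ does not depend on $\beta$ or $\delta$. By Lemma \ref{lem:shape}, $u$ has a unique maximizer $Y_0=y(Z;0)$, and $u(Y_0)\ge u(Y_M)>0$. As $Y_0$ takes no value in $(0,\gamma)$, it differs from $Y_M$. We can therefore fix $b$ with $m(Y_0)<b<e^{h\tau}$. Let $K_b:=K\cap\{m\le b\}$, and let $\bar u$ be the maximum of $u$ on the slice $K\cap\{m=b\}$. Convexity of $K$ shows that the slice is non-empty and $\bar u>0$. Uniqueness of $Y_0$ gives $\bar u<u(Y_0)$.

Put $\varepsilon:=1-be^{-h\tau}\in(0,1)$. For every $\delta>h$ we have $\varepsilon\le1-\rho m\le1$ on $K_b$. Choose $\beta_0\in(0,1)$ with $\bar u\varepsilon^{-\beta_0}<u(Y_0)$, and let $\beta\in(0,\beta_0)$. On the slice,
\[
\psi\le\bar u\varepsilon^{-\beta}<u(Y_0)\le\Psi(Y_0).
\]
The maximum of $\psi$ over $K_b$ is thus attained at a point with $m<b$. This point is a local maximum on $K$, so it gives an equilibrium return.

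On the other hand, $\psi\le u(Y_0)\varepsilon^{-\beta}$ on $K_b$, while
\[
\Psi(Y_M)=u(Y_M)\big(1-e^{-(\delta-h)\tau}\big)^{-\beta}\to\infty\qquad\text{as }\delta\downarrow h.
\]
These values of $\delta$ are positive because $h\ge0$. For $\delta$ close to $h$, a global maximizer of $\Psi$ therefore has $m>b$. It is a second equilibrium return.
\end{proof}

The two equilibria have a simple interpretation. If future selves invest almost myopically, the wealth handed to them is of modest value, and the current self also invests almost myopically. If they invest almost like Merton, that wealth is valuable enough to outweigh the small factor $\beta$, and the current self does the same.

\section{Concluding remarks}
\label{sect:conclude}

Among periodic strategies, the game between the agent's selves has an explicit potential. Existence of an equilibrium then comes down to the compactness and convexity of a planar set. The argument relies on the homogeneity of the utility function and on the independence of returns across periods, which together give \eqref{eq:J}. It does not address equilibria whose returns change in law from one period to the next. We have also not determined the full set of parameters with $A_\my>0$ for which the periodic equilibrium is unique.

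\appendix
\section{Replication of returns}
\label{app:rep}

For $\pi\in\Pi^0$, It\^o's formula gives $\rd(Z_tY^\pi_t)=Z_t(\sigma\pi_t-\phi Y^\pi_t)\rd B_t$. A non-negative local martingale is a supermartingale, so $Y^\pi_\tau\in\cY$.

Conversely, let $Y\in\cY$. The process $1+\int_0^t(\tau-s)^{-1/2}\rd B_s$ is a time-changed Brownian motion whose clock tends to infinity as $t\uparrow\tau$, so it a.s.\ hits zero before $\tau$. Let $L$ be this process stopped at zero, and set
\[
M_t:=\bE[ZY\mid\cF_t]+(1-\bE[ZY])L_t,\qquad t\in[0,\tau].
\]
Then $M\ge0$, $M_0=1$ and $M_\tau=ZY$. By the martingale representation theorem, $\rd M_t=H_t\rd B_t$ for a progressively measurable $H$ with $\int_0^\tau H_t^2\rd t<\infty$ a.s. The strategy $\pi_t:=(H_t+\phi M_t)/(\sigma Z_t)$ has $Y^\pi_t=M_t/Z_t$. It therefore belongs to $\Pi^0$ and has return $Y$.

\end{document}
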